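# A Short Proof of Convergence for ReLU Bounds on Neural Networks and Their Output Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kofnov, Kapla, Bartocci and Bura (2025) enclose a feedforward neural network (NN) between two sequences of ReLU NNs and show that both converge to it monotonically and uniformly. Their proof uses twelve auxiliary results. We prove the same theorem, for the same sequences, with one lemma and one induction. The idea is to measure the error at a neuron by a shift of its argument. One chain of inequalities then carries validity, monotonicity, domain control and convergence through the layers together. An analogous chain proves their universal distribution approximation theorem without the universal approximation theorem or Pólya's theorem.

## 1. Introduction

Neural networks are routinely fed measurements that contain noise. The prediction is then a random variable, and a safety assessment needs guaranteed information about its cumulative distribution function (cdf). ReLU networks are well suited to this task, since they are affine on each of finitely many polytopes. Networks with tanh or logistic activations have no such structure.

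Kofnov et al. (2025), henceforth KKBB, reduce the second case to the first. They replace each activation by chords and tangents and connect the replacements according to the signs of the weights. Their main theorem, on the *uniform monotonic convergence of the ReLU bounds* (their Theorem 3.14), states that the resulting networks close in on the target from both sides. Its probabilistic counterpart is their *universal distribution approximation theorem* (UDAT, their Theorem 3.16).

We give short, self-contained proofs of both. We assume only uniform continuity on compact sets, the basic properties of integrals, and the facts that a convex function lies below its chords, lies above its tangents and has non-decreasing slopes.

## 2. Statement of the Problem

Let $K\subset\mathbb R^{n_0}$ be a compact hyperrectangle. The *target NN* sends $\mathbf x\in K$ to $\widetilde Y(\mathbf x)=\mathbf x_L$, where

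$$
\mathbf x_0=\mathbf x,\qquad \mathbf x_l=\sigma^{(l)}\big(A_l(\mathbf x_{l-1})\big),\qquad A_l(\mathbf z)=\mathbf W_l\mathbf z+\mathbf b_l. \tag{1}
$$

The map $\sigma^{(l)}$ acts coordinatewise, and each neuron may have its own continuous non-decreasing activation. A non-increasing activation is brought to this form by negating the neuron's incoming weights and bias. Model (1) includes convolutions, linear output layers, and the subnetworks by which KKBB express maxima, products and softmax.

A *ReLU NN* is a composition of affine maps and coordinatewise applications of $\operatorname{ReLU}(t)=\max(t,0)$. Inequalities between vectors are coordinatewise, $[\mathbf u,\mathbf v]$ denotes a box, and $\|\mathbf W\|_\infty$ is the largest absolute row sum of $\mathbf W$.

We must show that the specific functions $\underline Y_n,\overline Y_n$ produced by the KKBB algorithm are ReLU NNs with $\underline Y_n\uparrow\widetilde Y$ and $\overline Y_n\downarrow\widetilde Y$ uniformly on $K$.

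**Our contributions:**

1. We derive all parts of the convergence theorem from one chain of inequalities, which also gives an explicit error bound (Theorem 3.1).
2. We show that the same proof, with a different choice of neuron bounds, covers every continuous monotone activation (Corollary 3.3).
3. We give an elementary proof of the UDAT with explicit networks (Theorem 3.4).

## 3. Our Approach

### 3.1 Upper and lower approximation of the network by ReLU networks

We first restate the KKBB algorithm in the notation of our proof.

**Ranges.** Let $\mathbf W^\pm=\max(\pm\mathbf W,0)$ entrywise. For $B=[\mathbf u,\mathbf v]$, the smallest box containing $A_l(B)$ is

$$
A_l\langle B\rangle=\big[\mathbf W_l^+\mathbf u-\mathbf W_l^-\mathbf v+\mathbf b_l,\ \ \mathbf W_l^+\mathbf v-\mathbf W_l^-\mathbf u+\mathbf b_l\big]. \tag{2}
$$

This operation preserves inclusions and multiplies the longest side by at most $\|\mathbf W_l\|_\infty$. Interval bound propagation (IBP; Gowal et al., 2019) computes

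$$
B_0=K,\qquad Z_l=A_l\langle B_{l-1}\rangle,\qquad B_l=\sigma^{(l)}(Z_l).
$$

The *domain* $\Omega$ of a neuron in layer $l$ is the corresponding side of $Z_l$.

**Segments.** At level $n$, each domain is split into finitely many segments. On each of them the activation $\sigma$ is twice continuously differentiable and either convex or concave. We use differentiability only to have tangents at the endpoints.

The endpoints and midpoints of the segments are the *nodes*, and $h_n$ is the greatest segment length in the network. Passing to level $n+1$ subdivides the segments so that old nodes remain nodes, and $h_n\to0$. KKBB use repeated bisection (their Lemma B.8), which has these properties.

**Neuron bounds.** On a segment $[a,b]$ where $\sigma$ is convex, $\overline\sigma_n$ is the piecewise linear interpolant of $\sigma$ at $a$, $(a+b)/2$ and $b$. The lower bound is

$$
\underline\sigma_n=\max(T_a^+,T_b^-),\qquad T_p^\pm(t)=\sigma(p)+\sigma'_\pm(p)(t-p).
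$$

KKBB describe it as following $T_a^+$ up to the crossing of the two tangents and $T_b^-$ afterwards. The descriptions agree, because the affine function $T_a^+-T_b^-$ is nonnegative at $a$ and nonpositive at $b$.

On a concave segment, $\underline\sigma_n$ is the interpolant and $\overline\sigma_n=\min(T_a^+,T_b^-)$. On a linear segment both rules return $\sigma$. If $\Omega$ is a single point, both bounds equal $\sigma$.

**Network bounds.** For $\mathbf x\in K$, start from $B_{0,n}=[\mathbf x,\mathbf x]$ and set

$$
B_{l,n}=\big[\underline\sigma^{(l)}_n(\mathbf u),\ \overline\sigma^{(l)}_n(\mathbf v)\big],\qquad\text{where }[\mathbf u,\mathbf v]=A_l\langle B_{l-1,n}\rangle. \tag{3}
$$

By (2), this is the KKBB rule that a negative weight exchanges upper and lower estimates. The output is $[\underline Y_n(\mathbf x),\overline Y_n(\mathbf x)]=B_{L,n}$.

Let $\omega(r)$ be the maximum of $|\sigma(s)-\sigma(t)|$ over all neurons and all $s,t\in\Omega$ with $|s-t|\le r$. By uniform continuity, $\omega(r)\to0$ as $r\to0$.

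**Theorem 3.1 (Uniform monotonic convergence).** *The functions $\underline Y_n,\overline Y_n$ are given on $K$ by ReLU NNs and satisfy*

$$
\underline Y_n\le\underline Y_{n+1}\le\widetilde Y\le\overline Y_{n+1}\le\overline Y_n .
$$

*Both sequences converge uniformly to $\widetilde Y$. More precisely, $\sup_K\|\overline Y_n-\underline Y_n\|_\infty\le e_{L,n}\to0$, where*

$$
e_{0,n}=0,\qquad e_{l,n}=\omega\big(\|\mathbf W_l\|_\infty\, e_{l-1,n}+2h_n\big). \tag{4}
$$

The proof is in Appendix A. We continue each $\sigma$ by constants to the left and right of $\Omega$, and show that for $t\in\Omega$

$$
\sigma(t-h_n)\le\underline\sigma_n(t)\le\underline\sigma_{n+1}(t)\le\sigma(t)\le\overline\sigma_{n+1}(t)\le\overline\sigma_n(t)\le\sigma(t+h_n). \tag{5}
$$

All seven functions are non-decreasing. The chain therefore remains true when its terms are evaluated at arguments that increase from left to right. Nested boxes supply exactly such arguments, so (5) passes from one layer to the next.

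**Remark 3.2.** A nesting condition on the grids is needed in any version of the theorem. For $\sigma(t)=t^2$ on $[0,1]$, the lower bound at $t=1/2$ is $1/4$ with two equal segments and drops to $2/9$ with three.

The algorithm presupposes finitely many convex and concave pieces. A twice continuously differentiable increasing function need not have this property, as $t+t^5\sin(1/t)$ near $0$ shows. Chain (5) can be met without it.

**Corollary 3.3.** *Let the activations be merely continuous and non-decreasing. Divide each domain into $2^n$ equal parts, of length $s$. Let $\underline\sigma_n$ and $\overline\sigma_n$ interpolate linearly the values $\sigma(p-s)$ and $\sigma(p+s)$, respectively, at the grid points $p$. Then Theorem 3.1 holds for the resulting networks (3), with $h_n$ equal to twice the largest $s$.*

The proof is in Appendix A.3.

### 3.2 Application to the distribution of a continuous function

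Let $\mathbf X$ have probability density function (pdf) $\phi$ on $K$, let $g:K\to\mathbb R$ be continuous, and put $F(y)=\mathbb P(g(\mathbf X)\le y)$. Suppose that $\underline Y_n,\overline Y_n,\psi_n$ are ReLU NNs such that, on $K$,

$$
\underline Y_n\le g\le\overline Y_n,\qquad \overline Y_n-\underline Y_n\le\varepsilon_n,\qquad 0\le\psi_n\le\phi. \tag{6}
$$

Let $\delta_n=1-\int_K\psi_n$ be the mass missed by $\psi_n$. With all sets taken inside $K$, define

$$
\underline F_n(y)=\int_{\{\overline Y_n\le y\}}\psi_n,\qquad \overline F_n(y)=\delta_n+\int_{\{\underline Y_n\le y\}}\psi_n. \tag{7}
$$

As in KKBB, evaluating these bounds only requires integrating affine functions over finitely many polytopes. Adding the missing mass makes an upper estimate of $\phi$ unnecessary.

**Theorem 3.4 (UDAT).** *If $\phi$ and $g$ are continuous on $K$, there are ReLU NNs for which the functions (7) have the following properties.*

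1. *$\underline F_n(y)\le F(y)\le\overline F_n(y)$ for every $y\in\mathbb R$.*
2. *Both sequences converge to $F$ at each of its continuity points.*
3. *If $\int_{\{g=y\}}\phi=0$ for every $y\in g(K)$, both converge uniformly on $\mathbb R$.*

The proof is in Appendix B. Once again it measures the error by a shift of the argument:

$$
F(y-\varepsilon_n)-\delta_n\le\underline F_n(y)\le F(y)\le\overline F_n(y)\le F(y+\varepsilon_n)+\delta_n. \tag{8}
$$

**Remark 3.5.** The proof applies to any networks satisfying (6) with $\varepsilon_n,\delta_n\to0$. When $g$ is an output of the target NN, we may take those of Theorem 3.1, with $\varepsilon_n=e_{L,n}$.

## 4. Comparison of the Proofs

The networks of Theorem 3.1 are those of KKBB, so we report no new experiments. Table 1 shows what becomes of each part of the original argument.

**Table 1.** Steps of the KKBB proofs, in their numbering, and their replacements.

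| Step in KKBB | Here |
|---|---|
| Endpoint values, location of the tangent crossing, continuity, monotonicity (B.1–B.4) | Immediate for an interpolant and a maximum of two tangents |
| Monotonicity under refinement, by differentiating the crossing point (B.8) | Comparison of values and slopes of lines |
| Interpolation error theorem and Taylor remainders (B.6, B.7) | Not needed |
| Uniform convergence of compositions and linear combinations (B.9, B.10) | Subtraction of the outer terms of (10) |
| Images of the estimators and propagation of bounds (B.5, B.11, B.12) | Formula (2) and the same display (10) |
| Universal approximation theorem (Hornik et al., 1989) in the UDAT | An explicit maximum of cones |
| Limits of sublevel sets and Pólya's theorem in the UDAT | Inequality (8) |

The saving comes from the outer terms of (5). They are values of the original activation, so they keep the estimates within its range and bound the error by its own modulus of continuity. Convergence thus needs only that the neuron bounds are monotone and touch $\sigma$ on a fine grid. No estimate of curvature enters.

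## 5. Related Work

Enclosing a convex function between chords and tangents is the classical sandwich method, analyzed by Burkard et al. (1991) and Rote (1992). Sidrane et al. (2022) apply such bounds on convex and concave pieces so that ReLU verification tools can handle nonlinear dynamics.

Inclusion monotonicity and the propagation of widths go back to interval analysis (Moore, 1966), and the shifts in (5) are modeled on its outward rounding. For NNs, Xiang et al. (2018) prove inclusion monotonicity and a Lipschitz width estimate. Davydov et al. (2022) interpret IBP as a mixed monotone embedding. Schwartz et al. (2026) propagate the errors of piecewise affine activation approximations through the layers. Our induction is of this familiar kind, with the input held at a point while the activation bounds are refined.

For random inputs, Krapf et al. (2024) propagate densities through piecewise linear networks, and Boetius et al. (2025) obtain guaranteed probability bounds by branch and bound. The cones in Appendix B come from the extension formula of McShane (1934). Inequality (8) is the type of comparison that defines the Lévy metric (see Gibbs and Su, 2002).

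The closest work is KKBB, which contains the only earlier proofs of the two theorems known to us. The algorithm, both theorems, and the idea of integrating over sublevel sets of the bounding networks are theirs. Our contribution is the reduction of the proofs to (5) and (8), together with the error bound (4) and Corollary 3.3.

## 6. Conclusion

The convergence of the ReLU bounds follows from one chain of inequalities between monotone functions, and the convergence of the cdf bounds follows from another. The proofs keep all conclusions of the two original theorems. They also show that monotonically convergent ReLU enclosures can be built neuron by neuron for any continuous monotone activations.

## Appendix A. Convergence of the ReLU Bounds

### A.1 Preliminary result

**Lemma A.1.** *The neuron bounds $\underline\sigma_n,\overline\sigma_n$ of Section 3.1 are continuous, piecewise linear and non-decreasing on $\Omega$, and they satisfy (5).*

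*Proof.* Consider a segment $[a,b]$ of level $n$. Replacing $\sigma(t)$ by $-\sigma(-t)$ keeps the function non-decreasing, and exchanges concave with convex and upper with lower. So we may assume that $\sigma$ is convex on $[a,b]$.

Convexity gives $\underline\sigma_n\le\sigma\le\overline\sigma_n$ there, with equality at $a$ and $b$. All chords and tangents have nonnegative slope. Hence the pieces join into continuous, piecewise linear, non-decreasing functions. For $t\in[a,b]$, both bounds lie between $\sigma(a)\ge\sigma(t-h_n)$ and $\sigma(b)\le\sigma(t+h_n)$.

It remains to compare consecutive levels. At the nodes of level $n+1$ in $[a,b]$ we have $\overline\sigma_{n+1}=\sigma\le\overline\sigma_n$. Both upper bounds are affine between these nodes, so $\overline\sigma_{n+1}\le\overline\sigma_n$.

Let $[c,d]\subseteq[a,b]$ be a segment of level $n+1$. The affine function $T_c^+-T_a^+$ is nonnegative at $c$ and has nonnegative slope. The affine function $T_d^--T_b^-$ is nonnegative at $d$ and has nonpositive slope. Both are therefore nonnegative on $[c,d]$, and taking maxima gives $\underline\sigma_{n+1}\ge\underline\sigma_n$. ∎

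### A.2 Proof of Theorem 3.1

Fix $\mathbf x\in K$ and $n$. We show by induction on $l$ that

$$
\mathbf x_l\in B_{l,n+1}\subseteq B_{l,n}\subseteq B_l,\qquad\text{and every side of }B_{l,n}\text{ has length at most }e_{l,n}. \tag{9}
$$

This is clear for $l=0$. If it holds for $l-1$, then

$$
A_l(\mathbf x_{l-1})\in A_l\langle B_{l-1,n+1}\rangle\subseteq A_l\langle B_{l-1,n}\rangle\subseteq Z_l .
$$

At a given neuron of layer $l$, this reads $z\in[u',v']\subseteq[u,v]\subseteq\Omega$, where $v-u\le\|\mathbf W_l\|_\infty e_{l-1,n}$ by (2). Since $u\le u'\le z\le v'\le v$, Lemma A.1 gives

$$
\sigma(u-h_n)\le\underline\sigma_n(u)\le\underline\sigma_{n+1}(u')\le\sigma(z)\le\overline\sigma_{n+1}(v')\le\overline\sigma_n(v)\le\sigma(v+h_n). \tag{10}
$$

The five inner terms show that $\mathbf x_l\in B_{l,n+1}\subseteq B_{l,n}$. The two outer terms belong to $\sigma(\Omega)$, so $B_{l,n}\subseteq B_l$. They differ by at most $\omega(v-u+2h_n)\le e_{l,n}$. This proves (9).

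The case $l=L$ gives the asserted order and error bound. Since $h_n\to0$, applying (4) successively for $l=1,\dots,L$ gives $e_{L,n}\to0$.

Finally, let $q$ be continuous on $\Omega=[t_0,t_m]$ and affine with slope $s_i$ on $[t_{i-1},t_i]$. With $s_0=0$,

$$
q(t)=q(t_0)+\sum_{i=1}^m(s_i-s_{i-1})\operatorname{ReLU}(t-t_{i-1}),\qquad t\in\Omega .
$$

The induction showed that the neuron bounds are evaluated only on their domains, so we may write them in this form in (3). Since (2) is affine in $(\mathbf u,\mathbf v)$, both $\underline Y_n$ and $\overline Y_n$ are ReLU NNs. ∎

### A.3 Proof of Corollary 3.3

Appendix A.2 uses only $h_n\to0$ and the conclusion of Lemma A.1. The new bounds are continuous, piecewise linear and non-decreasing by construction, so it suffices to check (5). For $t$ in a grid cell $[p,p+s]$,

$$
\sigma(t)\le\sigma(p+s)\le\overline\sigma_n(t)\le\sigma(p+2s)\le\sigma(t+2s).
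$$

Each point $t$ of the next grid equals $p$ or $p+s/2$ for some point $p$ of the current grid. Hence

$$
\overline\sigma_{n+1}(t)=\sigma(t+s/2)\le\sigma(p+s)\le\overline\sigma_n(t).
$$

Both upper bounds are affine between such points, so $\overline\sigma_{n+1}\le\overline\sigma_n$ on $\Omega$. The lower half of (5) follows on replacing $\sigma(t)$ by $-\sigma(-t)$. ∎

## Appendix B. Convergence of the cdf Bounds

### B.1 Preliminary result

**Lemma B.1.** *For every continuous $g:K\to\mathbb R$ and every $\varepsilon>0$, there is a ReLU NN $N$ with $g-\varepsilon\le N\le g$ on $K$.*

*Proof.* Put $\eta=\varepsilon/4$. Choose $r>0$ such that $|g(\mathbf x)-g(\mathbf p)|\le\eta$ whenever $\|\mathbf x-\mathbf p\|_1\le r$, and choose $c>0$ with $cr\ge\max g-\min g$. Then

$$
|g(\mathbf x)-g(\mathbf p)|\le\eta+c\|\mathbf x-\mathbf p\|_1\qquad\text{for all }\mathbf x,\mathbf p\in K.
$$

Take a finite set $G\subset K$ such that every point of $K$ is within $\ell^1$-distance $\eta/c$ of $G$, and let

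$$
N(\mathbf x)=\max_{\mathbf p\in G}\big(g(\mathbf p)-\eta-c\|\mathbf x-\mathbf p\|_1\big).
$$

Every term is at most $g(\mathbf x)$. The term of a nearest $\mathbf p$ is at least $g(\mathbf x)-2\eta-2c\|\mathbf x-\mathbf p\|_1\ge g(\mathbf x)-\varepsilon$. The function $N$ is a ReLU NN because

$$
t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t),\qquad |t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t),\qquad \max(s,t)=s+\operatorname{ReLU}(t-s).
$$

∎

### B.2 Proof of Theorem 3.4

Apply Lemma B.1 with $\varepsilon_n=1/n$ to $g$ and to $\phi$, obtaining $N_g$ and $N_\phi$. Set

$$
\underline Y_n=N_g,\qquad \overline Y_n=N_g+\varepsilon_n,\qquad \psi_n=\operatorname{ReLU}(N_\phi).
$$

Then (6) holds, and $\delta_n=\int_K(\phi-\psi_n)\le\operatorname{vol}(K)/n\to0$. By (6),

$$
\{g\le y-\varepsilon_n\}\subseteq\{\overline Y_n\le y\}\subseteq\{g\le y\}\subseteq\{\underline Y_n\le y\}\subseteq\{g\le y+\varepsilon_n\}.
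$$

Moreover, every Borel set $E\subseteq K$ satisfies

$$
\mathbb P(\mathbf X\in E)-\delta_n\le\int_E\psi_n\le\mathbb P(\mathbf X\in E).
$$

Integrate $\psi_n$ over the five nested sets, and apply this estimate to the first, third and fifth. The result is (8), which contains assertion 1 and implies assertion 2.

Under the hypothesis of assertion 3, $g(\mathbf X)$ has no atoms, so $F$ is continuous. It is also constant on each side of the compact interval $g(K)$, and is therefore uniformly continuous on $\mathbb R$. The two outer terms of (8) then converge to $F(y)$ uniformly in $y$. ∎
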